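# Group-Orbit Hopfield Networks Learn an Unknown Symmetry from Θ(d + q²) Noiseless Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

A group-orbit Hopfield network stores one prototype per object and retrieves it in every pose, provided it is told how the symmetry group acts. We determine how much data can replace this knowledge. The group is an arbitrary unknown closed subgroup of $O(d)$. A training example is a generic random vector together with one uniformly random pose of it, and the transformation is never shown. If the orbits have dimension at most $q$, then $\Theta(d+q^2)$ noiseless examples are sufficient, and in the worst case necessary, to recover every orbit and hence the entire network exactly. Thus $O(d)$ examples suffice for every finite group and every representation of $\mathrm{SO}(2)$ or $\mathrm{SO}(3)$, although such a group can have order $d^2$ free parameters.

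For uniformly distributed objects we also allow adversarial training noise. For any unknown representation of $\mathrm{SO}(3)$ and any fixed integer $J\ge1$, $O(d^{1+1/J}\log^2d)$ examples with noise $d^{-J-1}$ give a network that stores exponentially many random memories. For arbitrary compact groups, polynomially many examples with sufficiently small inverse-polynomial noise approximate all orbits uniformly. The results concern sample size, not running time.

## 1 Introduction

Anonymous (2026) extends the modern Hopfield network of Ramsauer et al. (2021) so that each memory is a group orbit. The resulting group-orbit modern Hopfield network (G-MHN) needs a single view of an object to recognize all its poses. Its first stated limitation is that the action must be known. Even when the physical symmetry is familiar, its action on recorded or learned features may not be. This raises a basic question: how many examples does a memory need before it can construct the orbit of a new object by itself?

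One approach is to observe the orbits. This is expensive, because a finite orbit in $\mathbb R^d$ can have $d!$ points, and covering a continuous orbit takes exponentially many points in its dimension. Another approach is to count parameters. Up to countably many discrete choices, a closed subgroup of $O(d)$ is specified by a basis, and charging each example one equation leads to order $d^2$ examples. Improving this count is not automatic. Each example has its own hidden transformation, and a wrong group may be able to explain it at the price of a single equation.

We show that cheap explanations limit the wrong group itself. If a candidate explains an example using few equations, its transformation differs from the true one by a matrix of low rank. Such transformations have few parameters. If they are also well spread in the candidate group, the whole group has few parameters left, and so it cannot explain many examples incorrectly. Closing this loop reduces the count from $d^2$ to $d+q^2$.

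We obtain three results.

- **Sharp exact recovery.** One learning rule, given no information about the group, recovers all its orbits from $O(d+q^2)$ noiseless examples. No rule improves this order in the worst case (Theorems 1 and 2).
- **Near-linear learning with small noise.** For groups with a small pose grid, including all representations of $\mathrm{SO}(3)$, nearly $d$ slightly noisy examples give exponential capacity on new random memories (Theorem 3 and Corollary 1).
- **From typical orbits to all orbits.** An orthogonal map that moves most points only slightly off their orbits does so for every point, with a loss polynomial in $d$ for every compact group. Polynomially many slightly noisy examples therefore give guarantees for arbitrary separated banks (Theorem 4 and Corollary 2).

## 2 Related Works

The retrieval and capacity certificates of Anonymous (2026) take the group action as input. Murray et al. (2025) study how classical Hopfield networks learn graph orbits from examples. Learning transformations from pairs of views is also an established practical approach; see Cohen & Welling (2014) for commutative groups.

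The closest identifiability result is due to Mixon & Vose (2024). They recover an unknown finite linear group from complete generic orbits, each with $|G|$ points. We use two points from each of $O(d)$ orbits, and also treat infinite groups. Cahill et al. (2020) estimate a Lie algebra from tangent spaces. Ennes & Tinarrage (2023) identify a representation of a given compact Lie group from a point cloud that approximates an orbit. Christie & Aston (2024) adapt to unknown symmetry in nonparametric regression. Soleymani et al. (2026) give efficient discovery of large subgroups of a known finite group. Li (2026) studies the learning of one group element, shared by all examples.

Several of our tools are borrowed. Identifiability by dimension counting follows Sontag (2002) and Balan et al. (2006). We use the spectral gap of random generators (Alon & Roichman, 1994), random subproducts (Erdős & Rényi, 1965), and sample compression (Littlestone & Warmuth, 1986). Theorem 4 combines the entropy method for random walks (Kaimanovich & Vershik, 1983) with isolation by a random linear objective, in the spirit of Mulmuley et al. (1987). To our knowledge, the self-bounding parameter count and the comparison in Theorem 4 are new.

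## 3 Learning the Orbit Update from Two Views

### 3.1 Orbit update

Let $d\ge2$ and let $G\le O(d)$ be closed, with identity component $G^0$ and normalized Haar measure $dg$. Write $q(G)=\max_x\dim Gx$. For unit prototypes $\xi^1,\dots,\xi^M$ with equal priors, the continuous G-MHN has evidence, posterior, and update

$$
Z^G_a(x)=\int_G e^{\beta\langle g\xi^a,x\rangle}dg,\qquad
P^G_x(a)=\frac{Z^G_a(x)}{\sum_bZ^G_b(x)},\qquad
F^G(x)=\frac1\beta\nabla\log\sum_aZ^G_a(x). \tag{1}
$$

The invariant probability measure on an orbit is its normalized Riemannian volume. Hence two groups with the same orbits define the same network. For example, $\mathrm{SO}(d)$ and $O(d)$ cannot be distinguished in this way. The orbits are what must be learned.

### 3.2 Training data

The learner receives $n$ *examples*

$$
(x_i,y_i),\qquad y_i=g_ix_i. \tag{2}
$$

The objects $x_i$ are drawn from any law with a density on $\mathbb R^d$ or on the unit sphere. The hidden transformations $g_i$ are Haar distributed in $G$. All these draws are independent.

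In the *$\delta$-noisy model*, the $x_i$ are uniform on the unit sphere, and an adversary chooses each $y_i$ subject to $\|y_i-g_ix_i\|\le\delta$. Matrix distances and nets use the operator norm. The letters $C,C_0,C_1$ denote absolute constants, and $C$ may change between statements.

### 3.3 Learning rules

Fitting the examples is not enough, since $O(d)$ fits them all. Both rules therefore restrict the candidate group and require the fitted transformations to be well spread in it.

A point is *principal* for $H$ if it has the generic orbit type. Let $\mathfrak c(H)$ be the space of skew matrices commuting with $H$.

**Algorithm 1: Exact orbit learning**

1. **Input:** examples $(x_i,y_i)_{i\le n}$.
2. Call a closed group $H\le O(d)$ *admissible* if it has elements $h_1,\dots,h_n$ such that:
   - (a) $h_ix_i=y_i$, and every $x_i$ is principal for $H$;
   - (b) $\frac1n\sum_i\|A-h_iAh_i^{-1}\|_F^2\ge\|A\|_F^2$ for every skew $A\perp\mathfrak c(H)$;
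   - (c) the images of the $h_i$ generate $H/H^0$.
3. **Output:** any admissible $H$ with the least $q(H)$.

The *cube* of matrices $u_1,\dots,u_k$ is the set of products $u_1^{e_1}\cdots u_k^{e_k}$ with $e\in\{0,1\}^k$.

**Algorithm 2: Noisy orbit learning**

1. **Input:** examples, a tolerance $\delta$, and a block length $k$ dividing $n$.
2. Split the indices into consecutive blocks of length $k$.
3. **Output:** any closed $H\le O(d)$ having elements $h_i$ such that $\|h_ix_i-y_i\|\le\delta$ for all $i$, and the cube of each block is a $2\delta$-net of $H$.

Both rules are search problems. We claim no bound on their running time.

## 4 Sample Complexity and Retrieval Guarantees

**Theorem 1 (Exact recovery).** *Let $G\le O(d)$ be any closed group, and suppose that the examples are noiseless and*

$$
n\ge C\big(d+q(G)^2\big). \tag{3}
$$

*With probability at least $1-e^{-n/64}$, Algorithm 1 has an output, and every possible output $H$ satisfies $Hx=Gx$ for all $x\in\mathbb R^d$. If $G$ is finite, then $H=G$ on this event.*

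The learned network thus has the same posterior and the same $T$-step trajectory as the network that knows $G$. This holds simultaneously for every bank, query, temperature, and depth.

No bound on group order or frequency is needed. The count is $O(d)$ for all finite groups, for $\mathrm{SO}(2)$ with arbitrary frequencies, and for all representations of $\mathrm{SO}(3)$. It is also $O(d)$ for the rotations and relabelings $\mathrm{SO}(3)\times S_N$ of an unordered point set, written in an unknown orthonormal basis.

**Theorem 2 (Matching lower bound).** *Let $0\le q\le d-1$ and $n<\frac14\max\{d,q^2\}$. For every object law as above and every measurable learner, possibly randomized, there is a closed $G\le O(d)$ with $q(G)\le q$ whose orbits the learner recovers from $n$ noiseless examples with probability zero.*

Appendices B and C prove these theorems. Exact identifiability does not by itself give a useful noise tolerance. The next theorem shows that the saving over $d^2$ survives small noise when the group has a small pose grid.

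**Theorem 3 (Learning with noise).** *Consider the $\delta$-noisy model with $0<\delta\le1/2$, and put $L=\log(d/\delta)$. Suppose $G$ has a $\delta$-net of at most $Q$ elements. Let $0<\eta<1$, and let the integers $1\le J\le d$ and $k\mid n$ satisfy*

$$
2^k\ge200\,nQ^2,\qquad n\ge C\,dkL\,\big(d^{1/J}+k/\eta\big). \tag{4}
$$

*With probability at least $0.9$, $G$ is a possible output of Algorithm 2, and every possible output $H$ satisfies*

$$
\Pr_x\big[\operatorname{dist}(gx,Hx)>\alpha\big]\le\eta\quad\text{for every }g\in G,\qquad
\alpha=(200k\sqrt d)^{J+1}\delta, \tag{5}
$$

*where $x$ is uniform on the unit sphere.*

Conditions (4) can be met with $k=O(\log(QdL/\eta))$. Since $H$ has a net of $2^k$ elements, it cannot satisfy (5) merely by being large when $k\ll d$.

**Corollary 1 (Exponential capacity after learning).** *On the event of Theorem 3, suppose $\alpha\le1/10$ and fix an output $H$. Draw $M\le\eta2^{-k}e^{d/8}$ new independent uniform prototypes, and let $\beta\ge d$. For each fixed $a$ and $g\in G$, with probability at least $1-2\eta$ over the bank,*

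$$
P^H_x(a)\ge1-\eta\qquad\text{whenever }\|x-g\xi^a\|\le1/8. \tag{6}
$$

A $d$-dimensional representation of $\mathrm{SO}(3)$ has frequencies at most $d$, so $Q=O((d/\delta)^3)$. Fix $\eta$, take $\delta=d^{-J-1}$, and let $d$ be large. For fixed $J$, Corollary 1 gives capacity $e^{d/8-o(d)}$ from $O(d^{1+1/J}\log^2d)$ examples. For $J=\lceil\log_2d\rceil$, it gives the same capacity from $O(d\log^6d)$ examples.

Equation (5) concerns typical objects, whereas stored memories may be sparse or otherwise atypical. The following theorem removes this restriction.

**Theorem 4 (From typical orbits to all orbits).** *Let $H\le O(d)$ be closed, $U\in O(d)$, $0<\alpha\le1$, and $m=\lceil32d^2\log(3/\alpha)\rceil$. If a uniform unit vector $x$ satisfies*

$$
\Pr\big[\operatorname{dist}(Ux,Hx)>\alpha\big]\le\frac1{10m},
$$

*then every unit vector $v$ satisfies*

$$
\operatorname{dist}(Uv,Hv)\le200\,d^{5/4}\sqrt{m\alpha}. \tag{7}
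$$

The bound does not depend on the order of $H$ or on the dimension, curvature, or reach of its orbits.

**Corollary 2 (Uniform learning for every compact group).** *For $0<\delta\le1/2$, there is a learner using $O(d^7L^4)$ $\delta$-noisy examples with the following property. For every closed $G\le O(d)$, with probability at least $0.9$, it returns $H$ such that $Gv$ and $Hv$ are within Hausdorff distance*

$$
\epsilon=Cd^5L^{3/2}\sqrt\delta
$$

*for all unit $v$. On this event, suppose $\epsilon\le1$. If a bank satisfies $\langle g\xi^a,\xi^b\rangle\le1-\Delta$ for all $g\in G$ and $a\ne b$, then*

$$
1-P^H_x(a)\le M(3/\epsilon)^d\,e^{-\beta(\Delta-2r-3\epsilon)}\qquad\text{whenever }\operatorname{dist}(x,G\xi^a)\le r. \tag{8}
$$

We have not optimized the exponents in Theorem 4 or Corollary 2.

## 5 Conclusion

An orbit memory can learn its symmetry from pairs of views. With noiseless data, the worst-case cost is $\Theta(d+q^2)$ examples, regardless of the order of the group or the number of memories later stored. For rotation groups of polynomially bounded frequency, nearly linear cost persists under small training noise. For every compact group, polynomially many slightly noisy examples control all orbits.

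The results assume a linear orthogonal action and Haar-distributed training transformations. The tolerated training noise decreases with $d$. The sharp count is proved only without noise, and for large groups such as $S_N$ our noisy bound is polynomial rather than linear. Sharp noisy rates and efficient algorithms are not settled here.

## AI Use Statement

This paper was written by an AI system. The proofs have not been machine-checked.

## Reproducibility Statement

There are no experiments. The appendices contain the proofs and state the published results they use. The classification of finite simple groups enters only through the results cited in Lemma A.2.

## Appendix Contents

Appendix A collects facts about groups and dimension. Appendices B–E prove Theorems 1–4 in order. Appendix F proves the two corollaries.

## A Group and Dimension Conventions

### A.1 Compact groups

Closed subgroups of $O(d)$ are real algebraic, and their polynomial invariants separate orbits. They form countably many conjugacy classes (Palais, 1960).

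The principal points of a closed group $H$ form an open set of full measure, on which the quotient map is a smooth submersion (Bredon, 1972). Define the *orbit relation*

$$
R_H=\{(x,hx):x\in\mathbb R^d,\ h\in H\}.
$$

It is semialgebraic of dimension $d+q(H)$. Near a point $(x,y)$ with $x$ principal and $y=hx$, it is an embedded manifold with tangent space

$$
T_{(x,y)}R_H=\{(u,hu+w):u\in\mathbb R^d,\ w\in\mathfrak hy\}, \tag{A.1}
$$

where $\mathfrak h$ is the Lie algebra of $H$. Since $H^0$ acts effectively and isometrically on its principal orbits,

$$
\dim H\le\binom{q(H)+1}{2}. \tag{A.2}
$$

**Lemma A.1 (Continuation).** *Let $G,H\le O(d)$ be closed and $\gamma\in G$. If $gx\in Hx$ on a nonempty open subset of $\mathbb R^d\times\gamma G^0$, then $gx\in Hx$ on all of $\mathbb R^d\times\gamma G^0$.*

*Proof.* For each $H$-invariant polynomial $f$, the function $f(gx)-f(x)$ is analytic on this connected manifold and vanishes on an open set. It therefore vanishes identically. These polynomials separate the orbits of $H$. □

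**Lemma A.2 (Robust generation).** *If $n\ge Cd$, then with probability at least $1-2^{-n/3}$, every subfamily of at least $0.9n$ of the $g_i$ generates $G/G^0$.*

*Proof.* We use four published results.

- Some finite subgroup $\Gamma\le G$ meets every component of $G$ (Borel & Serre, 1964).
- A finite completely reducible linear group of degree $d$ is generated by at most $3d/2$ elements (Kovács & Robinson, 1991).
- By the Jordan–Schur theorem, $\Gamma$ has an abelian normal subgroup $A$ of index at most $(\sqrt{8d}+1)^{2d^2}$.
- A finite group $X$ with $r$ generators has at most $(\log_2|X|)^2j^{r+2}$ maximal subgroups of index $j$ (Lubotzky, 2002).

Applying the last result to $\Gamma/A$ shows that at most $j^{Cd}$ maximal subgroups of index $j$ contain $A$.

Let $\Sigma$ be any other maximal subgroup of index $j$. Then $\Sigma A=\Gamma$ and $[A:\Sigma\cap A]=j$. The group $A$ is diagonalizable over $\mathbb C$, so it is a quotient of $\mathbb Z^d$ and has at most $j^d$ subgroups of index $j$.

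Fix generators $\gamma_1,\dots,\gamma_r$ of $\Gamma$ with $r\le3d/2$. Then $\Sigma$ is generated by $\Sigma\cap A$ and elements $a_1\gamma_1,\dots,a_r\gamma_r$, where each $a_i\in A$ matters only modulo $\Sigma\cap A$. This gives at most $j^{5d/2}$ choices of $\Sigma$.

Thus $\Gamma$, and hence its quotient $G/G^0$, has at most $j^{C_0d}$ maximal subgroups of index $j$. A given one contains at least $0.9n$ of the sampled components with probability at most

$$
\binom n{\lfloor n/10\rfloor}j^{-0.9n}\le2^{0.47n}j^{-0.9n}\le j^{-0.43n}.
$$

Finally, $\sum_{j\ge2}j^{C_0d-0.43n}\le2^{-n/3}$ when $n\ge Cd$. □

### A.2 Counting parameters

For a subfield $K\subset\mathbb R$ and a real tuple $a$, let $\operatorname{td}(a/K)$ be the transcendence degree of $K(a)$ over $K$. It obeys the chain rule and is subadditive in $a$. A *$K$-set* is a semialgebraic set defined with coefficients in $K$. We need three standard facts; see Bochnak et al. (1998) for semialgebraic dimension theory.

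**(T1)** The number $\operatorname{td}(a/K)$ is the least dimension of a $K$-set containing $a$.

**(T2)** If $S\subset Y$ are $K$-sets, $a\in S$, and $\operatorname{td}(a/K)=\dim Y$, then $S$ is a neighborhood of $a$ in $Y$. Indeed, the boundary of $S$ in $Y$ is a $K$-set of smaller dimension.

**(T3)** Let $\partial$ range over the derivations of the field $\mathbb R$ that vanish on $K$. The real vector space

$$
\mathcal T(a/K)=\{\partial a\}
$$

has dimension $\operatorname{td}(a/K)$. It lies in $T_aS$ whenever $S\ni a$ is a $K$-set that is a manifold near $a$.

To see the last assertion, let $Y$ be the zero set of all polynomials over $K$ that vanish at $a$. In characteristic zero, $Y$ is smooth at its generic point $a$, with tangent space $\mathcal T(a/K)$. By (T2), $Y$ is contained in $S$ near $a$.

## B Exact Recovery

We prove Theorem 1. Put $q=q(G)$ and $z_i=(x_i,y_i)$. Rescaling a pair does not change admissibility. If the objects lie on the sphere, multiply the pairs by independent uniform numbers in $[1,2]$. We may therefore assume that the objects have a density on $\mathbb R^d$.

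### B.1 The good event

Choose one representative $H_*$ of each conjugacy class of closed subgroups. For each representative, choose a basis $b_1,\dots,b_s$ of its linear span. Let $K$ be a countable field containing the entries of all these bases and the coefficients of defining equations for $G$ and for all the representatives. This field does not depend on the data.

Almost surely, all $x_i$ are principal for $G$. The law of $(z_1,\dots,z_n)$ is absolutely continuous on the principal part of $R_G^n$. It therefore almost surely avoids the countably many $K$-sets of smaller dimension, and

$$
\operatorname{td}(z_1,\dots,z_n/K)=n(d+q). \tag{B.1}
$$

On the skew matrices orthogonal to $\mathfrak c(G)$, the operators $\operatorname{Ad}(g_i)$ have mean zero. Their symmetric parts $X_i$ satisfy $X_i^2\preceq I$. The matrix Hoeffding inequality (Tropp, 2012) gives

$$
\Pr\Big[\lambda_{\max}\Big(\sum_iX_i\Big)\ge u\Big]\le d^2e^{-u^2/(8n)}.
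$$

Since $\|A-g_iAg_i^{-1}\|_F^2=2\|A\|_F^2-2\langle X_iA,A\rangle$, taking $u=n/2$ shows that the $g_i$ satisfy condition (b) of Algorithm 1, except with probability $d^2e^{-n/32}$.

Work on the event where these statements and Lemma A.2 hold. Its probability is at least $1-e^{-n/64}$. On this event $G$ is admissible.

Let $H$, with elements $h_i$, be any output. Then $q(H)\le q$. The rest of the proof is deterministic.

### B.2 The parameters of a competing group

Write $H=UH_*U^{-1}$ with $U\in O(d)$, and set

$$
\theta=(Ub_jU^{-1})_{j\le s},\qquad t=\operatorname{td}(\theta/K),\qquad c_i=d+q-\operatorname{td}(z_i/K(\theta))\ge0.
$$

Both $H$ and $R_H$ are $K(\theta)$-sets, because

$$
H=\Big\{\sum_j\lambda_j\theta_j:\sum_j\lambda_jb_j\in H_*\Big\}.
$$

Informally, $t$ counts the parameters of $H$ that were fitted to the data, and $c_i$ counts the equations spent on example $i$. By subadditivity and (B.1), we have $n(d+q)\le t+\sum_i(d+q-c_i)$, that is,

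$$
\sum_ic_i\le t. \tag{B.2}
$$

**Lemma B.1 (A cheap explanation has few parameters).** *For every $i$,*

$$
\operatorname{td}(h_i/K)\le d+q+3dc_i+\binom q2. \tag{B.3}
$$

*Proof.* Both $R_G$ and $R_H$ are manifolds near $z_i$. By (T3), their tangent spaces $T^G$ and $T^H$ contain $\mathcal T(z_i/K(\theta))$. Hence $T^H$ contains a subspace of codimension $c_i$ in $T^G$.

Consider all subspaces $E\subset\mathbb R^{2d}$ of dimension $d+q(H)$ with this property. Choosing the subspace of $T^G$ takes at most $c_i(d+q)\le2dc_i$ parameters. Extending it to $E$ adds at most $c_i$ dimensions, because $q(H)\le q$. Since $E$ has codimension at most $d$, the extension takes at most $dc_i$ parameters. The family therefore has dimension at most $3dc_i$.

By (A.1), $T^H$ has the form

$$
E(h,W)=\{(u,hu+w):u\in\mathbb R^d,\ w\in W\},
$$

with $h=h_i$ and $\dim W=q(H)$. The space $E(h,W)$ determines $W$ and the map $\Pi_{W^\perp}h$, where $\Pi$ denotes orthogonal projection. It therefore determines an orthogonal matrix $h$ up to left multiplication by $O(W)$, a group of dimension at most $\binom q2$.

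The matrices $h\in O(d)$ for which some $E(h,W)$ belongs to our family thus form a set of dimension at most $3dc_i+\binom q2$. This is a $K(z_i)$-set, because $T^G$ is one, and it contains $h_i$. Apply (T1) and the chain rule, using $\operatorname{td}(z_i/K)\le d+q$. □

**Lemma B.2 (The explanations carry the parameters of the group).**

$$
\frac1n\sum_i\operatorname{td}(h_i/K)\ge\frac t4-\dim H. \tag{B.4}
$$

*Proof.* For a derivation $\partial$ vanishing on $K$, the matrix $A_\partial=(\partial U)U^{-1}$ is skew, and $\partial\theta_j=[A_\partial,\theta_j]$. Let $\mathcal A$ be the projection of the space $\{A_\partial\}$ onto $\mathfrak c(H)^\perp$. A skew matrix commutes with all the $\theta_j$ exactly when it lies in $\mathfrak c(H)$. By (T3), $\dim\mathcal A=t$.

Write $h_i=Uu_iU^{-1}$ with $u_i\in H_*$, and let $D_i=I-\operatorname{Ad}(h_i)$. Then

$$
(\partial h_i)h_i^{-1}=D_iA_\partial+U(\partial u_i)u_i^{-1}U^{-1}.
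$$

The last term lies in $\mathfrak h$, by (T3) applied to $H_*$. Since $D_i$ vanishes on $\mathfrak c(H)$, it follows that

$$
\dim D_i\mathcal A\le\operatorname{td}(h_i/K)+\dim H.
$$

Let $A_1,\dots,A_t$ be an orthonormal basis of $\mathcal A$. The singular values of $D_i$ are at most $2$, so

$$
\dim D_i\mathcal A\ge\frac14\sum_{j=1}^t\|D_iA_j\|_F^2.
$$

By condition (b), the average over $i$ of the right side is at least $t/4$. □

Combining (A.2) and (B.2)–(B.4) gives

$$
\frac t4\le d+q+q^2+\frac{3d}{n}\,t. \tag{B.5}
$$

If $n\ge160(d+q^2)$, then $3d/n\le1/8$, and therefore

$$
t\le8(d+q+q^2)\le n/10.
$$

By (B.2), at least $0.9n$ of the nonnegative integers $c_i$ vanish.

### B.3 Equality of the orbits

Suppose $c_i=0$. By (T2), $R_G\cap R_H$ is a neighborhood of $z_i$ in $R_G$. Thus $gx\in Hx$ for all $(x,g)$ near $(x_i,g_i)$. By Lemma A.1, the whole coset $g_iG^0$ preserves every $H$-orbit. These cosets generate $G$ by Lemma A.2, so $R_G\subset R_H$.

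Near any $z_i$, the two relations are manifolds, and

$$
\dim R_H=d+q(H)\le d+q=\dim R_G.
$$

They therefore coincide near every $z_i$. Lemma A.1, with the groups exchanged, shows that every coset $h_iH^0$ preserves every $G$-orbit. Condition (c) now gives $R_H\subset R_G$.

Finally, suppose $G$ is finite. Then $H$ is finite by (A.2). For $h\in H$, the finitely many subspaces $\ker(h-g)$, $g\in G$, cover $\mathbb R^d$. One of them is the whole space, so $h\in G$. By symmetry, $H=G$. □

## C The Lower Bound

We prove Theorem 2 for objects with a density on $\mathbb R^d$. On the sphere, both dimensions compared below decrease by $n$.

We use two families of groups $G_E$, with $E$ uniform in a Grassmannian of dimension $p$.

1. For $\dim E=\lfloor d/2\rfloor$, let $G_E=\{I,2\Pi_E-I\}$. Here $p=\lfloor d^2/4\rfloor$ and $q_0=q(G_E)=0$. All examples satisfy $\|x\|=\|y\|$. They therefore lie in a fixed set of dimension $d+q_0+e$, with $e=d-1$.
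2. For $q\ge1$, fix a subspace $V$ of dimension $q+1$, and take $E\subset V$ of dimension $\lfloor(q+1)/2\rfloor$. Let $G_E=O(E)\times O(V\cap E^\perp)$, acting trivially on $V^\perp$. Here $p=\lfloor(q+1)^2/4\rfloor$ and $q_0=q-1$. All examples lie in $R_{O(V)}$, which has dimension $d+q_0+e$, with $e=1$.

In either family, at most two values of $E$ give the same orbits. If $n<\frac14\max\{d,q^2\}$, then $ne<p$ for one of the families. Use that family.

The joint law of $(E,z_1,\dots,z_n)$ is absolutely continuous on a smooth semialgebraic manifold of dimension $p+n(d+q_0)$. Its projection to the data has image of dimension at most $n(d+q_0+e)$, which is smaller. Off a null set, the projection has locally constant rank. In suitable local coordinates it is therefore a coordinate projection with fibers of positive dimension.

Fix the learner's internal randomness. The success event meets each fiber in at most two points, so it is null by Fubini's theorem. Averaging over that randomness shows that the success probability is zero for almost every $E$. □

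## D Learning with Noise

We prove Theorem 3. Singular values replace ranks, and description lengths replace transcendence degrees. Put

$$
\Lambda=200k\sqrt d,\qquad\delta_j=\Lambda^j\delta.
$$

**The true group is a possible output.** Distinct nonempty subproducts of independent Haar elements are Haar distributed and pairwise independent. To see this, condition on all factors except one that occurs in only one of the two products.

A $\delta$-ball in $G$ has measure at least $1/Q$. By Chebyshev's inequality, a given cube misses a given ball with probability at most $Q/(2^k-1)$. A union bound over the net and the blocks shows that all cubes are $2\delta$-nets, except with probability $0.01$.

**Short descriptions of an output.** For each $0\le r\le d$, fix a set $\mathcal N_r$ of at most $(17/\delta)^{2dr}$ matrices that approximates to within $\delta$ every matrix of rank at most $r$ and norm at most $2$. Such a set is obtained by factoring the matrix into two $d\times r$ factors and taking $\delta/4$-nets of both.

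A *description of weight $w$* consists of a block $B$, integers $(r_i)_{i\in B}$ with sum $w$, and matrices $N_i\in\mathcal N_{r_i}$. Since $n\le2^k$, the number of such descriptions is at most

$$
n\,2^{k+w}(17/\delta)^{2dw}\le\exp(2k+C_1dLw), \tag{D.1}
$$

where we take $C_1\ge1$. Replace each $g_i+N_i$ by a nearest orthogonal matrix, using a fixed measurable rule, and let $\mathcal C$ be the cube of the resulting matrices. It depends only on the description and on $(g_i)_{i\in B}$.

For an output $H$ with elements $h_i$, let $r_{ij}$ count the singular values of $h_i-g_i$ exceeding $\delta_j$, and put

$$
\rho_j=\frac1n\sum_ir_{ij}\le d.
$$

Some block has $\sum_{i\in B}r_{ij}\le k\rho_j$. Truncate the singular value decompositions in this block and round them to the sets $\mathcal N_{r_{ij}}$. This approximates each $h_i$ to within $2\delta_j$, and to within $4\delta_j$ after orthogonalization. We obtain a description of weight at most $k\rho_j$ whose cube satisfies

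$$
\operatorname{dist}_{\mathrm{Haus}}(\mathcal C,H)\le4k\delta_j+2\delta\le6k\delta_j. \tag{D.2}
$$

**Short descriptions force low rank.** Condition on all the $g_i$, and fix a description and a level $0\le j<J$. For $c\in\mathcal C$, let $r_i(c)$ count the singular values of $c-g_i$ exceeding $\delta_{j+1}/2$. Define

$$
Y_i=\max\{r_i(c):c\in\mathcal C,\ \|(c-g_i)x_i\|\le8k\delta_j\},
$$

with $Y_i=0$ if the set is empty. These variables are conditionally independent.

For $s<d^{-1/2}$, the projection of a uniform unit vector onto a fixed $r$-dimensional subspace has norm at most $s$ with probability at most $(\sqrt{ed}\,s)^r$ (Dasgupta & Gupta, 2003). With $s=16k/\Lambda$, a given $c$ therefore enters the maximum with probability at most $e^{-2r_i(c)}$. Hence

$$
\mathbb E e^{Y_i}\le1+2^k\le e^k,\qquad
\Pr\Big[\sum_iY_i>nk+u\Big]\le e^{-u}.
$$

Take $u=4k+2C_1dLw$ and sum over descriptions and levels, using (D.1). Except with probability $2Je^{-2k}\le0.01$, all descriptions and levels satisfy

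$$
\sum_iY_i\le2nk+2C_1dLw. \tag{D.3}
$$

Now take any output and its description from (D.2). For each $i$, choose $c\in\mathcal C$ within $6k\delta_j$ of $h_i$. Since $\|(h_i-g_i)x_i\|\le2\delta$, this $c$ enters the maximum defining $Y_i$. Since $6k\delta_j\le\delta_{j+1}/2$, we also have $r_i(c)\ge r_{i,j+1}$. Thus (D.3) and (4) give

$$
\rho_{j+1}\le2k+\frac{2C_1dkL}{n}\rho_j\le2k+\tfrac12d^{-1/J}\rho_j. \tag{D.4}
$$

Iterating from $\rho_0\le d$ yields $\rho_J\le5k$. Every output therefore has a level-$J$ description of weight at most $5k^2$.

**Generalization.** Remove the conditioning. There are at most $\exp(CdLk^2)$ descriptions of weight at most $5k^2$. The cube of each is independent of the $n-k$ pairs $(g_i,x_i)$ outside its block. Call the cube *bad* if a fresh pair satisfies

$$
\Pr_{g,x}\big[\operatorname{dist}(gx,\mathcal Cx)>8k\delta_J\big]>\eta/2.
$$

The probability that a given cube is bad, yet has $\operatorname{dist}(g_ix_i,\mathcal Cx_i)\le8k\delta_J$ for all $i$, is at most $e^{-\eta(n-k)/2}$. By (4), with probability at least $0.99$ this happens for no such description.

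The cube describing an output passes all these tests by (D.2), so it is not bad. Using (D.2) again,

$$
\Pr_{g,x}\big[\operatorname{dist}(gx,Hx)>14k\delta_J\big]\le\eta/2. \tag{D.5}
$$

Finally, fix $g\in G$. Draw $g'$ from Haar measure and put $g''=gg'^{-1}$. Both $(g',x)$ and $(g'',g'x)$ consist of a Haar element and an independent uniform unit vector. The function $(u,v)\mapsto\operatorname{dist}(u,Hv)$ is a pseudometric. Applying (D.5) twice proves (5), since $28k\delta_J\le\Lambda^{J+1}\delta$. The total failure probability is at most $0.03$. □

## E From Typical Orbits to All Orbits

Throughout this appendix, $z$ is a standard Gaussian vector in $\mathbb R^d$.

**Lemma E.1 (Isolation).** *Let $Y$ be a nonempty compact subset of the unit ball, with support function $\phi(z)=\max_{y\in Y}\langle y,z\rangle$. For $\kappa>0$, put*

$$
Y_\kappa(z)=\{y\in Y:\langle y,z\rangle\ge\phi(z)-\kappa\}.
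$$

*Then $\mathbb E\operatorname{diam}Y_\kappa(z)\le3d\sqrt\kappa$.*

*Proof.* For $y,y'\in Y_\kappa(z)$ and $a>0$,

$$
a(y_j-y_j')\le\phi(z+ae_j)+\phi(z-ae_j)-2\phi(z)+2\kappa.
$$

Let $\psi(a)=\mathbb E\phi(z+ae_j)$. Since $\phi$ is 1-Lipschitz, Gaussian integration by parts gives

$$
\psi''(a)=\mathbb E\big[z_j\,\partial_j\phi(z+ae_j)\big]\le1.
$$

The expected width of $Y_\kappa(z)$ in direction $e_j$ is thus at most $a+2\kappa/a$. Take $a=\sqrt{2\kappa}$ and sum over $j$. □

*Proof of Theorem 4.* Call $B\in O(d)$ *$(a,p)$-good* if

$$
\Pr\big[\operatorname{dist}(Bz,Hz)>a\|z\|\big]\le p.
$$

By rotation invariance and the triangle inequality, both parameters add under products. Elements of $H$ are $(0,0)$-good. Matrices within $\alpha$ of the identity are $(\alpha,0)$-good. By hypothesis, $U$ is $(\alpha,1/(10m))$-good.

**A good matrix preserves most of every orbit.** Put $\kappa=10\sqrt d\,m\alpha$ and $s=30d\sqrt\kappa$. We claim that if $B$ is $(m\alpha,1/10)$-good, then every unit vector $v$ satisfies

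$$
\Pr_{h\in H}\big[\operatorname{dist}(Bhv,Hv)\le s\big]\ge3/4, \tag{E.1}
$$

where $h$ is Haar distributed.

Let $\phi$ be the support function of $Hv$, and let $y(z)$ be its almost surely unique maximizer. The law of $y(z)$ is $H$-invariant on $Hv$, so it is the law of $hv$. The function $\phi$ is $H$-invariant and 1-Lipschitz. Since $\Pr[\|z\|>10\sqrt d]\le0.01$, we have

$$
|\phi(Bz)-\phi(z)|\le\kappa
$$

except with probability $0.11$.

When this inequality holds, both $y(z)$ and $B^{-1}y(Bz)$ belong to $Y_\kappa(z)$ for the set $Y=Hv\cup B^{-1}Hv$. By Lemma E.1, $\operatorname{diam}Y_\kappa(z)\le s$ except with probability $0.1$. Hence $\|By(z)-y(Bz)\|\le s$ with probability at least $0.79$, which proves (E.1).

**A random good matrix absorbs $U$.** Let $W$ be Haar distributed in $O(d)$, conditioned on $\|W-I\|\le\alpha$. Let $h_0,h_1,\dots$ be Haar elements of $H$, and let $b_1,b_2,\dots$ be fair bits, all independent. Define

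$$
B_0=Wh_0,\qquad B_j=B_{j-1}U^{b_j}h_j.
$$

Let $\mathcal D_j\ge0$ be the relative entropy of the law of $B_j$ with respect to Haar measure on $O(d)$. The group $O(d)$ has an $\alpha$-net of size at most $(3/\alpha)^{d^2}$, so $\mathcal D_0\le d^2\log(3/\alpha)$.

Right translation preserves relative entropy, and averaging cannot increase it. Thus $\mathcal D_j-\mathcal D_{j+1}$ is at least the Jensen–Shannon divergence between the laws of $B_j$ and $B_jU$. Pinsker's inequality gives

$$
\mathcal D_j-\mathcal D_{j+1}\ge\tfrac12\operatorname{TV}(B_j,B_jU)^2.
$$

Summing over $0\le j<m$, we find an index $j<m$ with

$$
\operatorname{TV}(B_j,B_jU)\le1/4. \tag{E.2}
$$

**Comparing the two orbits.** Write $B_j=B'h_j$. The matrix $B'$ is independent of $h_j$, and every realization of it is $(m\alpha,1/10)$-good.

By (E.1), $B_jv$ lies within $s$ of $Hv$ with probability at least $3/4$. Applied to the vector $Uv$, the same statement shows that $B_jUv$ lies within $s$ of $HUv$ with probability at least $3/4$. By (E.2), $B_jv$ lies within $s$ of $HUv$ with probability at least $1/2$.

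Some point is therefore within $s$ of both $Hv$ and $HUv$. Consequently,

$$
\operatorname{dist}(Uv,Hv)\le2s\le200\,d^{5/4}\sqrt{m\alpha}.\qquad\square
$$

## F Retrieval Proofs

*Proof of Corollary 1.* Put $v=g\xi^a$, and let $\mathcal C$ be a $2\delta$-net of $H$ with at most $2^k$ elements.

With probability at least $1-\eta$, some $h\in H$ satisfies $\|h\xi^a-v\|\le\alpha$. The $2\delta$-ball about $h$ has Haar measure at least $2^{-k}$. Thus every $x$ with $\|x-v\|\le1/8$ satisfies

$$
Z_a^H(x)\ge2^{-k}e^{\beta(7/8-\alpha-2\delta)}.
$$

For $b\ne a$ and $c\in\mathcal C$, the spherical cap bound gives $\Pr[\langle c\xi^b,v\rangle>1/2]\le e^{-d/8}$. With probability at least $1-\eta$, none of these events occurs. Then, for the same queries $x$,

$$
Z_b^H(x)\le e^{\beta(5/8+2\delta)}\qquad(b\ne a).
$$

Since $\alpha+4\delta\le1/8$, we conclude that $1-P_x^H(a)\le M2^ke^{-\beta/8}\le\eta$. □

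*Proof of Corollary 2.* Every closed subgroup of $O(d)$ has a $\delta$-net of size at most $(3/\delta)^{d^2}$. Apply Theorem 3 with this value of $Q$, with $J=1$, and with

$$
\eta^{-1}=10\lceil32d^2\log(3/\delta)\rceil.
$$

We may take $k=O(d^2L)$ and $n=O(d^7L^4)$, which gives $\delta\le\alpha=O(d^5L^2\delta)$. If $\alpha>1$, the asserted distance bound exceeds $2$ for a suitable constant and is trivial.

Otherwise, apply Theorem 4 to each $g\in G$. For every possible output $H'$ of Algorithm 2 and every unit $v$, the orbit $Gv$ lies in the $\epsilon$-neighborhood of $H'v$.

The learner now chooses a possible output $H$ such that $Hv$ lies in the $\epsilon$-neighborhood of $H'v$ for every possible output $H'$ and every unit $v$. Such a choice exists, because $G$ is one. Taking $H'=G$ shows that $Hv$ lies in the $\epsilon$-neighborhood of $Gv$. The reverse inclusion holds because $H$ is a possible output. This proves the Hausdorff bound.

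For (8), choose $v\in G\xi^a$ with $\|x-v\|\le r$, and $v'\in H\xi^a$ with $\|v-v'\|\le\epsilon$. The orbit $H\xi^a$ has an $\epsilon$-net of size at most $(3/\epsilon)^d$. By homogeneity, its $\epsilon$-ball about $v'$ has measure at least $(\epsilon/3)^d$. Therefore

$$
Z_a^H(x)\ge(\epsilon/3)^de^{\beta(1-2\epsilon-r)},\qquad
Z_b^H(x)\le e^{\beta(1-\Delta+\epsilon+r)}\quad(b\ne a).
$$

Summing the ratios $Z_b^H(x)/Z_a^H(x)$ over $b\ne a$ proves (8). □
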